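# Rewarding Creators Without Knowing the Users: An Optimal Mechanism for Nonnegative Dot-Product Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A content platform would like to pay creators from relevance scores alone and still secure high welfare at every equilibrium. We determine the best such guarantee when relevance is a dot product, users and content lie in the nonnegative part of the Euclidean unit ball, production is free, and each user consumes the top item. As the number of creators grows, the answer is $1-\frac{1}{2\sqrt e}\approx 0.697$.

We first show that no continuous, identity-invariant mechanism guarantees more at all mixed equilibria, even if it is tailored to the user population. The welfare-aligned backward mechanism of Yao et al. guarantees only $1/\sqrt3\approx0.577$, and all backward mechanisms with constant weights stay a fixed distance below the optimum.

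We then construct the *Leader-Anchored Mechanism*, which attains the optimum at every coarse correlated equilibrium, up to an error exponentially small in the number of creators. It is continuous and merit-based, and it uses no information about the population. Mixed equilibria always exist under it, but we do not claim that pure ones do.

## 1 Introduction

What users find on a recommendation platform depends on what creators are paid to produce. Yao et al. (2023a) modeled this as a game in which each user generates rewards that depend only on the creators' relevance scores for that user. They introduced Backward Rewarding Mechanisms (BRMs) and showed that one of them makes welfare a potential function, so that *some* equilibrium is optimal. A platform cannot choose the equilibrium, however. Their conclusion asks whether structured scores, such as dot products, allow a stronger guarantee.

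For arbitrary scores and top-1 recommendation, the situation is understood through covering games. The welfare-aligned mechanism guarantees $1/2$ of the optimum. The best rule guarantees $1-1/e\approx0.632$, and it is a BRM with constant weights (Vetta, 2002; Gairing, 2009).

Dot products add a new possibility, because content can be *blended*. One item can serve two unrelated audiences at a $1/\sqrt2$ fraction of full relevance each. How much blending is desirable depends on how well each user could be served, and a score-based mechanism does not know this. A top score of $0.3$ may be the best possible for one user and very poor for another.

Our main result is that this ignorance costs nothing in the worst case. We assume nonnegative embeddings in the unit ball, zero costs, and top-1 attention. Write
$$\rho=1-\frac1{2\sqrt e}.$$

1. One fixed score-based rule, the Leader-Anchored Mechanism (LAM), guarantees a $\rho\,(1-(2/3)^{n+1})$ fraction of optimal welfare with $n$ creators. This holds in every dimension, for every population, and at every coarse correlated equilibrium (Theorem 3).
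2. No continuous, identity-invariant mechanism guarantees more than $\rho+1/n$ at all mixed equilibria, even with full knowledge of the population (Theorem 1).
3. For large $n$, no BRM with constant weights guarantees more than $\rho-\delta$, for an absolute constant $\delta>0$ (Theorem 2). The worst pure equilibria of the welfare-aligned BRM have ratio tending to exactly $1/\sqrt3$ (Proposition 1).

LAM keeps the merit-based axioms of Yao et al. but drops their potential-game structure. It also guarantees $\rho-o(1)$ for any fixed list of position weights (Corollary 1), although we prove optimality only for top-1 attention.

## 2 Related Work

Ben-Porat and Tennenholtz (2018) studied mediators for strategic content providers. Hron et al. (2022), Jagadeesan et al. (2022), and Acharya et al. (2024) analyze equilibria with dot-product scores under exposure or engagement rewards. Yao et al. (2023b) bound the inefficiency of engagement rewards, and Yao et al. (2024) adapt incentives to a given population. We instead optimize the worst-case guarantee over mechanisms.

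The closest results come from utility design. Gairing (2009) found the optimal rule for covering games, and Paccagnan et al. (2018) gave a general linear program for such rules. Chandan et al. (2021) obtain $1-K^Ke^{-K}/K!$ when the top $K$ items count equally, matching the approximation threshold in Barman et al. (2020). These rules depend only on how many players cover a resource. They transfer to creator competition by treating each score level as a resource. To our knowledge, they give the best previous score-based guarantees in our model.

Paccagnan and Gairing (2021) obtain optimal congestion taxes from Poisson parameters computed for each instance. In their setting, rules restricted to local information are strictly worse. In ours, a local rule matches the full-information bound.

We use the smoothness method of Roughgarden (2015), and the thinning-and-immigration interpolation from Barbour's (1988) form of Stein's method. The new step is a recursive construction that makes one smoothness inequality tight for a continuum of unknown benchmarks at once. The underlying optimization problem is a segmentation problem in the sense of Kleinberg et al. (2004). We study its incentives and make no claim about its computational complexity.

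## 3 A Model for Dot-Product Creator Competition

We specialize the model of Yao et al. (2023a).

1. **Basic setups.** Let $\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_2\le1\}$. Each of $n\ge2$ creators chooses $s_i\in\mathcal S$ at no cost. Users $x$ are drawn from a distribution on $\mathcal S$. Creator $i$'s score for $x$ is $\sigma_i=\langle s_i,x\rangle$.

2. **Rewarding mechanisms.** A score-based mechanism pays $M(t;\sigma)$ to a creator with score $t$ whose competitors have the multiset of scores $\sigma$. Her utility is $u_i(\mathbf s)=\mathbb E_xM(\sigma_i;\sigma_{-i})$. The mechanism is *merit-based* if it satisfies:
   - *Normality:* $M(0;\sigma)=0$ and $M(1;\{0,\dots,0\})>0$.
   - *Fairness:* within a score profile, a higher score earns at least as much as a lower one.
   - *Negative externality:* $M(t;\sigma)$ is nonincreasing in each entry of $\sigma$.

   A BRM with constant weights (BRCM) has parameters $f_1\ge\dots\ge f_n\ge0$ with $f_1>0$, and pays
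   $$M(t;\sigma)=\int_0^t f_{1+\#\{j:\sigma_j>u\}}\,du .$$
   Its game has the exact potential $P(\mathbf s)=\mathbb E_x\sum_kf_k\sigma_{(k)}$, where $\sigma_{(k)}$ is the $k$-th largest score (Yao et al., 2023a, Theorem 2).

3. **Welfare.** Given attention weights $1\ge r_1\ge\dots\ge r_n\ge0$, welfare is $W(\mathbf s)=\mathbb E_x\sum_kr_k\sigma_{(k)}$, with maximum $\mathrm{OPT}$. Except in Corollary 1, attention is top-1, so $W(\mathbf s)=\mathbb E_x\max_i\sigma_i$.

**The research question.** For a distribution over profiles, creator $i$'s regret is
$$R_i=\sup_{s'\in\mathcal S}\mathbb E\,[u_i(s',\mathbf s_{-i})-u_i(\mathbf s)].$$
The distribution is a coarse correlated equilibrium if all $R_i\le0$. Pure and mixed Nash equilibria are special cases. We seek the largest fraction of $\mathrm{OPT}$ that one mechanism can guarantee over all populations and all equilibria.

Our positive results use one geometric fact. Let $o_j\in\mathcal S$ and $\beta_j\ge0$ with $\sum_j\beta_j^2\le1$. The *blend* $s=\bigvee_j\beta_jo_j$, a coordinatewise maximum, satisfies
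$$s\in\mathcal S\qquad\text{and}\qquad\langle s,x\rangle\ge\max_j\beta_j\langle o_j,x\rangle\quad\text{for all }x\in\mathcal S. \tag{1}$$
Indeed, $\|s\|^2\le\sum_j\beta_j^2\|o_j\|^2$, and $s\ge\beta_jo_j$ coordinatewise.

## 4 The Limits of Identity-Invariant and Backward Mechanisms

The first limit applies even to a platform that knows the population and sees the content itself.

**Theorem 1.** *Let users be uniform on the basis vectors $e_1,\dots,e_n$. Let the utilities be any continuous functions of the profile that treat the creators symmetrically. Then some mixed Nash equilibrium has expected welfare at most $(\rho+1/n)\,\mathrm{OPT}$.*

The proof is in Appendix A.1. It also identifies the ideal behavior of uncoordinated creators. A user whose attainable score is $a$ should receive scores $\beta a$, with the factors $\beta$ arriving at intensity
$$\nu(d\beta)=\tfrac12\,\delta_1(d\beta)+\frac{d\beta}{\beta}\qquad\text{on }(0,1]. \tag{2}$$

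The welfare-aligned BRCM has $f=(1,0,\dots,0)$ and pays $(t-\max\sigma)_+$. Dot products improve its guarantee from $1/2$ to $1/\sqrt3$.

**Proposition 1.** *Under the welfare-aligned BRCM, every pure Nash equilibrium has welfare at least $(1-1/n)\,\mathrm{OPT}/\sqrt3$. For every $\varepsilon>0$ and all large $n$, some instance has a pure Nash equilibrium with welfare at most $(1/\sqrt3+\varepsilon)\,\mathrm{OPT}$.*

Other weights do better, but no choice made in advance of the population reaches $\rho$.

**Theorem 2.** *There are $\delta>0$ and $n_0$ such that, for every $n\ge n_0$ and every BRCM, some instance has a pure or mixed Nash equilibrium with expected welfare at most $(\rho-\delta)\,\mathrm{OPT}$.*

The proofs are in Appendices A.2 and A.3. The second shows that a BRCM with near-ideal symmetric equilibria must be close to the welfare-aligned one, and so also has bad pure equilibria.

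## 5 Optimal Welfare via the Leader-Anchored Mechanism

We want the total reward for the scores in (2) to grow at rate $\rho$ in the unknown benchmark $a$. That total is
$$\tfrac12M(a;\sigma)+\int_0^aM(t;\sigma)\,\frac{dt}t .$$
Imposing this rate for all $a\ge\max\sigma$ gives a differential equation with solutions $\gamma t-C/t^2$, where
$$\gamma=\tfrac23\rho .$$
Thus the leader receives a linear reward minus a charge $C$ that depends on her competitors. The followers' rewards will offset this charge, and continuity at ties will determine it.

A *configuration* is a finite or countable multiset of nonnegative numbers with summable cubes. Zeros are ignored, and $\max\varnothing=0$. We write $\sigma+t$ and $\sigma-t$ for adding and removing one entry $t$.

For a configuration $\tau$, a number $m\ge0$, and $\theta\in[0,1]$, the *resampled configuration* $\tau^{\theta,m}$ is formed in two steps:

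1. Keep each entry of $\tau$ independently with probability $\theta$.
2. Add the points $m\beta$, where $\beta$ ranges over an independent Poisson process with intensity $(1-\theta)\nu$.

**Definition 1 (LAM).** The *charge* is defined by $C(\varnothing)=0$ and, for $\sigma=\tau+m$ with $m=\max\sigma$,
$$C(\sigma)=\frac\gamma2\,m^3+\int_0^1\theta\;\mathbb E\,C(\tau^{\theta,m})\,d\theta,\qquad 0\le C(\sigma)\le\gamma m^3. \tag{3}$$
Against competitors' scores $\sigma=\tau+m$, a score of zero earns nothing, and a score $t>0$ earns
$$M(t;\sigma)=\begin{cases}\displaystyle \gamma t-\frac{C(\sigma)}{t^2}, & t\ge m,\\[3mm] \displaystyle \frac1{m^2}\int_0^1\mathbb E\big[C(\tau^{\theta,m}+t)-C(\tau^{\theta,m})\big]\,d\theta, & t\le m.\end{cases} \tag{4}$$

A follower is paid her average contribution to the charge, in a field of competitors resampled at the leader's scale. Under a BRM, her reward would not depend on the values of the scores above her own.

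### 5.1 Properties of LAM

**Proposition 2.** *Equation (3) has a unique measurable solution, and the two cases of (4) agree at $t=m$. LAM is continuous, merit-based, nondecreasing in the creator's own score, and homogeneous of degree one. It satisfies $0\le M(t;\sigma)\le\gamma t$.*

The proof is in Appendix A.4. The central property is an inequality for a single user, proved in Appendix A.5.

**Lemma 1.** *Under LAM, for every finite configuration $\sigma$ and every $a\ge0$,*
$$\sum_iM(\sigma_i;\sigma_{-i})-\int M(\beta a;\sigma)\,\nu(d\beta)\ \le\ \max\sigma-\rho a, \tag{5}$$
*with equality whenever $a\ge\max\sigma$.*

The intensity $\nu$ can be generated by a random blend of the optimal content. This gives the main result.

**Theorem 3.** *In the model of Section 3 with top-1 attention, LAM admits a mixed Nash equilibrium. For every dimension, every population, and every distribution over profiles,*
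$$\mathbb E\,W(\mathbf s)\ \ge\ \rho\Big(1-\big(\tfrac23\big)^{n+1}\Big)\,\mathrm{OPT}-\sum_{i=1}^nR_i .$$
*In particular, every coarse correlated equilibrium achieves at least a $\rho\,(1-(2/3)^{n+1})$ fraction of $\mathrm{OPT}$.*

The proof is in Appendix A.6. By Theorem 1, LAM is optimal up to $O(1/n)$ among continuous identity-invariant mechanisms. Applied to the empirical distribution of repeated play, the inequality also bounds the average welfare of no-regret creators.

For general attention weights, let $M^{(k)}(t;\sigma)$ be the expected LAM reward when each competitor is kept independently with probability $1/k$. Put $M_r=\sum_k(r_k-r_{k+1})M^{(k)}$, with $r_{n+1}=0$.

**Corollary 1.** *Suppose $r_1>0$ and $r_k=0$ for $k>K$. Then $M_r$ is continuous and merit-based, and each of its coarse correlated equilibria satisfies*
$$\mathbb E\,W\ \ge\ \Big(\rho-\gamma\big(\tfrac23\big)^n-\frac{2\gamma(K-1)}{n-1}\Big)\mathrm{OPT}.$$

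The proof is in Appendix A.7. Particular weights can allow more than $\rho$, as equal weights with $K\ge2$ do (Chandan et al., 2021).

### 5.2 Notes on the Implementation of LAM

Equation (3) gives an unbiased sampler for the charge. Given $\sigma=\tau+m$, stop with probability $1/2$ and output $\gamma m^3$. Otherwise draw $\theta$ with density $2\theta$, replace $\sigma$ by $\tau^{\theta,m}$, and repeat. This takes two rounds in expectation. The Poisson points can be generated from the largest downward, as they are needed.

Total payments for a user with top score $m$ lie between $0.30\,m$ and $0.53\,m$ (Appendix A.5). LAM is not monotone in the sense of Yao et al. (2023a): one creator with score $1$ receives $\gamma$, while two such creators together receive $2(\gamma-C(\{1\}))<\gamma$.

## 6 Conclusion

With nonnegative dot-product scores, zero costs, and top-1 attention, a fixed merit-based rule asymptotically matches the best worst-case guarantee of any continuous identity-invariant mechanism. Backward mechanisms with constant weights do not.

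We leave open whether a score-based mechanism can reach $\rho$ while always having a pure equilibrium. Theorem 2 rules out only constant-weight BRMs. The optimal score-based guarantees for signed embeddings and for each top-$K$ rule with $K\ge2$ are also not determined here.

## Appendix A Supplementary Material

We write $s[j]$ for the $j$-th coordinate of $s$.

### A.1 Proof of Theorem 1

Here $\mathrm{OPT}=1$. A symmetric game with a compact metric action set and continuous payoffs has a symmetric mixed equilibrium $\mu$ (Becker and Damianov, 2006). Put $N(t)=\sum_j\mu(s[j]>t)$. Then
$$\int_0^12tN(t)\,dt=\mathbb E_\mu\|s\|^2\le1 .$$
By concavity of $p\mapsto1-(1-p)^n$, and the bound $e^{-N}-(1-N/n)^n\le N^2e^{-N}/n\le1/n$,
$$\mathbb E\,W\le\int_0^1\Big(1-\big(1-\tfrac{N(t)}n\big)^n\Big)dt\le\frac1n+\int_0^1\big(1-e^{-N(t)}\big)\,dt .$$

Let $N^*(t)=\nu((t,1])=\frac12+\ln\frac1t$. Then $e^{-N^*(t)}=t/\sqrt e$ and $\int_0^12tN^*\,dt=1$. Define
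$$\Delta=e^{-N}-e^{-N^*}+e^{-N^*}(N-N^*),$$
which is nonnegative by convexity. Substituting gives
$$\mathbb E\,W\le\rho+\frac1n-\frac1{2\sqrt e}\Big(1-\int_0^12tN\,dt\Big)-\int_0^1\Delta\,dt\ \le\ \rho+\frac1n. \tag{6}$$
Inequality (6) holds for any common mixed strategy $\mu$, whether or not it is an equilibrium. ∎

### A.2 Proof of Proposition 1

**Guarantee.** At a pure equilibrium no unilateral deviation raises $W$. Let $\mathbf o$ be optimal, and let creator $i$ deviate to $\frac12s_i\vee\frac{\sqrt3}2o_j$.

Consider a user whose current top score $m$ comes from creator $i^*$, and whose best score $a$ under $\mathbf o$ comes from $o_{j^*}$. By (1), her top score changes by at least
$$-\tfrac m2\,\mathbf 1[i=i^*]+\big(\tfrac{\sqrt3}2a-m\big)\,\mathbf 1[i\ne i^*,\ j=j^*].$$
Summing over $i,j$ and averaging over users gives
$$0\ge-\tfrac n2W+(n-1)\big(\tfrac{\sqrt3}2\mathrm{OPT}-W\big).$$
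Hence $W\ge(1-1/n)\,\mathrm{OPT}/\sqrt3$.

**Tightness.** Fix $b\in(\frac12,1)$, put $a=\sqrt{1-b^2}$, and choose $b'\in(a/\sqrt3,\,b)$. Let $e_1,\dots,e_n,e'_1,\dots,e'_n$ be the basis of $\mathbb R^{2n}$. Users are uniform on the vectors $be_i+ae'_j$. Set
$$s_i=\frac1L\Big(be_i+\frac an\sum_je'_j\Big),\qquad L=\sqrt{b^2+a^2/n}.$$
Creator $i$ has score $L$ for users with first index $i$, and score $z=a^2/(nL)$ for all others. Thus $W=L\to b$, $nu_i=L-z\to b$, and $\mathrm{OPT}\ge a$.

If creator 1 deviates to $s=\sum_i\alpha_ie_i+\sum_j\beta_je'_j$, then $nu_1=U_1+U_2$, where
$$U_1=\frac1n\sum_j(b\alpha_1+a\beta_j-z)_+,\qquad U_2=\frac1n\sum_{i\ne1}\sum_j(b\alpha_i+a\beta_j-L)_+ .$$
If $b\alpha_1\ge z$, then $U_1=L\langle s,s_1\rangle-z\le L-z$. Otherwise $U_1\le n^{-1/2}$. So for large $n$, a profitable deviation needs $U_2>0$. By Cauchy–Schwarz, this forces $\alpha_i^2+\beta_j^2>b^2$ for some $i\ne1$ and $j$. Hence $\alpha_1\le a$.

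At most $(b-b')^{-2}$ indices $i$ have $b\alpha_i>b-b'$, and each contributes at most $n^{-1/2}$ to $U_2$. Therefore
$$nu_1\le(b-b')\alpha_1+\Big[b'\alpha_1+\sum_j(a\beta_j-b')_+\Big]+O(n^{-1/2}).$$
If the sum has $J$ positive terms, the bracket is at most
$$\sqrt{b'^2+Ja^2}-Jb'\le b'\big(\sqrt{1+3J}-J\big)\le b' .$$
Since $(b-b')a+b'<b$, no deviation is profitable for large $n$. Finally, $b/a\to1/\sqrt3$ as $b\downarrow\frac12$. ∎

### A.3 Proof of Theorem 2

Suppose the claim fails. Then along a sequence $n\to\infty$ there are weights $f=f^{(n)}$ under which all equilibria of all instances have ratio at least $\rho-o(1)$. Normalize $f_1=1$.

In any instance, a common mixed strategy $\mu$ maximizing $\mathbb E_{\mu^n}P$ exists by compactness. Differentiating toward a point mass shows that it is a symmetric equilibrium.

**Step 1: $\|f\|_1=o(\sqrt n)\,\|f\|_2$.** Let $\eta=n^{-1/4}$, and let users be uniform on $\sqrt{1-\eta^2}\,e_j+\eta e_0$ for $j\in[n]$. Then $\mathrm{OPT}=1$. Take a maximizing $\mu$.

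Coordinate $0$ adds at most $\eta$ to welfare. So (6), applied to the other coordinates, forces $\mathbb E\,s[0]^2\to0$. By the Cauchy–Schwarz and Minkowski inequalities,
$$\mathbb E\,P\le\|f\|_2\Big(1+\eta\sqrt{n\,\mathbb E\,s[0]^2}\Big)=o(\eta\sqrt n)\,\|f\|_2 .$$
If everyone plays $e_0$, the potential is $\eta\|f\|_1$. Maximality of $\mu$ proves the step.

**Step 2: $\sum_{k\ge2}f_k^2\to0$.** Use the instance of Theorem 1. There
$$\mathbb E_{\mu^n}P=\frac1n\sum_j\int_0^1\psi\big(\mu(s[j]>t)\big)\,dt,\qquad \psi(p)=\mathbb E\sum_{k\le\mathrm{Bin}(n,p)}f_k .$$
Since $\psi$ is concave, some maximizer $\mu$ is invariant under coordinate permutations.

By (6), $\int\Delta\to0$, so $N\to N^*$ in measure. As $N$ is monotone, the convergence is pointwise on $(0,1)$. Because $\int2tN\le1=\int2tN^*$, Fatou's lemma gives
$$\int_0^{\xi_n}2tN(t)\,dt\to0\qquad\text{whenever }\xi_n\to0. \tag{7}$$

Against $\mu$, content $s$ earns $\frac1n\sum_j\int_0^{s[j]}g(t)\,dt$, where
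$$g(t)=\mathbb E\,f_{1+\mathrm{Bin}(n-1,\,N(t)/n)}$$
is nondecreasing and at most $1$. Let $v/n$ be the equilibrium payoff. For $t\in[n^{-1/2},\frac12]$, a creator can put weight $2t$ on $\lfloor1/(4t^2)\rfloor\ge1/(8t^2)$ coordinates. This shows $g(t)\le8vt$.

Since $N^*>0$ near $1$, for large $n$ the support of $\mu$ contains a point whose coordinates other than the largest have norm at most $1/32$. Its payoff gives
$$v\le1+8v\big(32^{-2}+32^{-1}\big),$$
so $v\le2$. Thus $g(t)\le16t$ on $[n^{-1/2},\frac12]$.

For fixed $t$, the event that the binomial equals $1$ gives $g(t)\ge f_2\,(N^*(t)\,t/\sqrt e-o(1))$. Hence $\limsup f_2\le16\sqrt e/N^*(t)$. Letting $t\downarrow0$ yields $f_2\to0$.

Put $t_k=f_k/33$, and call $k\ge2$ *large* if $t_k\ge n^{-1/2}$. For large $k$ we have $g(t_k)<f_k/2$. The binomial at $t_k$ is then at least $k$ with probability above $1/2$, so $N(t_k)\ge k/2$. It follows that $N(t)$ is at least half the number of large $k$ with $t_k\ge t$. By (7),
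$$\sum_{k\text{ large}}t_k^2\le2\int_0^{t_2}2tN(t)\,dt\to0 .$$
The remaining $k\ge2$ contribute at most $33n^{-1/2}\|f\|_1=o(1)\|f\|_2$ to $\sum_k f_k^2$. So $\|f\|_2^2\le1+o(1)+o(1)\|f\|_2$, which proves the step.

**Step 3: a bad pure equilibrium.** Let users be uniform on $\frac12(e_i+\frac32e'_j)$ for $i,j\in[n]$. Double all scores, which changes neither equilibria nor ratios. Then $\mathrm{OPT}\ge\frac32$. Every profile has $\mathbb E\sum_l\sigma_l^2\le\frac92$, so Step 2 gives $P=W+o(1)$ uniformly over profiles.

Write $s_l=\sum_i\alpha_{li}e_i+\sum_j\beta_{lj}e'_j$, and put
$$A_i=\max_l\alpha_{li},\qquad B_j=\max_l\beta_{lj},\qquad\varepsilon(\mathbf s)=\mathbb E_i(1-A_i).$$
Since $\sum_iA_i^2+\sum_jB_j^2\le n$, we have $\mathbb E\,B_j\le\sqrt{2\varepsilon}$. Also
$$\mathbb E\max_l\min\big(\alpha_{li},\tfrac32\beta_{lj}\big)\le\Big(\tfrac94\sum_l\mathbb E\,\alpha_{li}^2\beta_{lj}^2\Big)^{1/4}=O(n^{-1/4}).$$
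Hence $W\le\mathbb E\max(A_i,\frac32B_j)+o(1)$. For $A\in[0,1]$ and $y\ge0$ we have $\max(A,y)\le A+(y-1)_++(1-A)y$. Independence of $i$ and $j$ now gives
$$W\le1-\varepsilon+\mathbb E\big(\tfrac32B_j-1\big)_++3\varepsilon^{3/2}+o(1). \tag{8}$$

Each creator satisfies
$$\sum_i(\alpha_{li}-0.45)_++1.1\sum_j\big(\tfrac32\beta_{lj}-1\big)_+\le0.55 .$$
To see this, suppose the two sums have $I$ and $J$ positive terms. The left side is at most $\sqrt{I+1.65^2J}-0.45I-1.1J$. This equals $0.55$ when $I+J=1$, and it decreases with each further term.

Summing over creators gives $1.1\,\mathbb E(\frac32B_j-1)_+\le\varepsilon$. So (8) becomes
$$W\le1-\varepsilon/11+3\varepsilon^{3/2}+o(1). \tag{9}$$

Let $\mathbf s^*$ maximize $P$ on the compact set $\{\varepsilon\le10^{-4}\}$. This set contains $(e_1,\dots,e_n)$, which has $P=1$. By (9), $\varepsilon(\mathbf s^*)\to0$ and $W(\mathbf s^*)\le1+o(1)$.

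A unilateral deviation raises $\varepsilon$ by at most $n^{-1/2}$, so it stays in the set. Thus $\mathbf s^*$ is a pure equilibrium for large $n$. Its ratio is at most $\frac23+o(1)$, and $\frac23<\rho$. This is a contradiction. ∎

### A.4 Proof of Proposition 2

**The charge.** Measure the distance between configurations by $\sum_k|\sigma_{(k)}^3-\sigma'^{\,3}_{(k)}|$. Let $\mathcal K$ be the class of continuous functions $C$ on configurations such that:

- (a) $C$ is homogeneous of degree three, and $0\le C(\sigma)\le\gamma(\max\sigma)^3$;
- (b) $C$ is nondecreasing in each entry;
- (c) for $t\le t'$, the difference $C(\sigma+t')-C(\sigma+t)$ is nonincreasing in each entry of $\sigma$.

Adding an entry counts as raising a zero. By continuity, (b) and (c) also apply when infinitely many entries are raised. Comparison with the empty configuration gives
$$0\le C(\sigma+t')-C(\sigma+t)\le C(\{1\})\,(t'^3-t^3). \tag{10}$$
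So every member of $\mathcal K$ is $\gamma$-Lipschitz, and $\mathcal K$ is closed under pointwise limits.

For $C\in\mathcal K$ and arbitrary $m,\tau$, put
$$G(m,\tau)=\frac\gamma2m^3+\int_0^1\theta\,\mathbb E\,C(\tau^{\theta,m})\,d\theta .$$
Define $(\mathcal TC)(\sigma)=G(m,\sigma-m)$ with $m=\max\sigma$. We claim that $\mathcal TC\in\mathcal K$.

Since $\int\beta^3\,d\nu=\frac56$, the function $G$ is Lipschitz in the cubes of its arguments. It is also nondecreasing in each argument. This gives continuity and (b). Property (a) follows from $\int_0^1\theta\,d\theta=\frac12$.

For (c), fix a configuration $\omega$ with maximum $w$, and let $h(u,v)=(\mathcal TC)(\omega+u+v)$. We must show that $h$ has a nonpositive mixed difference on every rectangle.

The function $G$ has this property in any two of its scalar arguments, by (c) for $C$ and because raising $m$ raises all the Poisson points. So $h$ has it on any rectangle throughout which the same one of $u,v,w$ is a maximum.

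Cut a general rectangle along both axes at $w$ and at its four endpoint values. The only pieces not yet covered are squares $[u,u']^2$ with $w\le u<u'$. On such a square, (10) gives
$$h(u',u')-h(u',u)=G(u',\omega+u')-G(u',\omega+u)\le\gamma(u'^3-u^3)\int_0^1\theta^2d\theta=\frac\gamma3(u'^3-u^3).$$
The extra factor $\theta$ is the probability that the changed entry is kept. On the other hand,
$$h(u',u)-h(u,u)=G(u',\omega+u)-G(u,\omega+u)\ge\frac\gamma2(u'^3-u^3).$$
Since $h$ is symmetric, this proves (c).

The operator $\mathcal T$ is a $\frac12$-contraction in the norm $\sup_\sigma|C(\sigma)|/(\max\sigma)^3$. Iterating from $0$ therefore gives the unique solution of (3), and it lies in $\mathcal K$.

**Agreement at ties.** By homogeneity take $m=1$. Write $\tau^\theta=\tau^{\theta,1}$ and $\varphi(\theta)=\mathbb E\,C(\tau^\theta)$. Resampling with $\theta$ and then with $\theta'$ has the same law as resampling with $\theta\theta'$. So (3) gives
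$$\int_0^1\mathbb E\,C(\tau^\theta+1)\,d\theta=\frac\gamma2+\int_0^1\!\!\int_0^1\theta'\varphi(\theta\theta')\,d\theta\,d\theta'=\frac\gamma2+\int_0^1(1-z)\varphi(z)\,dz .$$
Subtracting $\int_0^1\varphi$ shows that the second case of (4) at $t=1$ equals
$$\frac\gamma2-\int_0^1z\varphi(z)\,dz=\gamma-C(\tau+1),$$
which is the first case.

**The remaining properties.** Homogeneity and $0\le M\le\gamma t$ follow from (a) and (10). Continuity follows from agreement at ties, with $M\le\gamma t$ handling the origin.

Both cases of (4) are nondecreasing in $t$. The first is nonincreasing in $\sigma$ by (b). The second is nonincreasing in $m$ and in $\tau$ by (c). With continuity, this gives negative externality.

If $\sigma_i\ge\sigma_j$, then $M(\sigma_i;\sigma_{-i})\ge M(\sigma_j;\sigma_{-i})\ge M(\sigma_j;\sigma_{-j})$, which is fairness. Finally, $M(1;\varnothing)=\gamma>0$. ∎

### A.5 Proof of Lemma 1

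If $\sigma=\varnothing$, both sides equal $-\rho a$, because $\gamma\int\beta\,d\nu=\frac32\gamma=\rho$. Otherwise scale so that $\sigma=\tau+1$ with $\max\sigma=1$.

**Step 1: the left side of (5) is constant at $a=1$.** In this step $\tau$ may be infinite. We claim that
$$\sum_iM(\tau_i;\sigma-\tau_i)-\int M(\beta;\sigma)\,\nu(d\beta)=C(\tau)-\bar C,\qquad\text{where }\bar C=\mathbb E\,C(\varnothing^{0,1}). \tag{11}$$

First suppose that $\tau$ is finite, and truncate $\nu$ to $[\epsilon,1]$ in the resampling while keeping $C$ fixed. Write $D_tC(\omega)=C(\omega+t)-C(\omega)$. Differentiating the Bernoulli and Poisson probabilities gives
$$\frac d{d\theta}\,\mathbb E\,C(\tau^\theta)=\sum_i\mathbb E\,D_{\tau_i}C\big((\tau-\tau_i)^\theta\big)-\int\mathbb E\,D_\beta C(\tau^\theta)\,\nu(d\beta).$$
Integrate over $\theta\in[0,1]$. Then remove both restrictions by dominated convergence, using continuity of $C$ and $0\le D_tC\le\gamma t^3$. This yields (11).

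The leader earns $M(1;\tau)=\gamma-C(\tau)$. Adding this to (11) cancels $C(\tau)$:
$$\sum_iM(\sigma_i;\sigma_{-i})-\int M(\beta;\sigma)\,\nu(d\beta)=\kappa,\qquad\kappa:=\gamma-\bar C. \tag{12}$$

**Step 2: $\kappa=1-\rho$.** Let $\Xi$ be a Poisson process on $(0,1)$ with intensity $d\beta/\beta$. Let $\Xi_j$ be $\Xi$ together with $j$ entries equal to $1$. Put $z_j=\mathbb E\,M(1;\Xi_j)\in[0,\gamma]$.

Take expectations in (12) with $\sigma=\Xi_{j+1}$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives
$$\mathbb E\sum_{\xi\in\Xi}M(\xi;\Xi_{j+1}-\xi)=\int_0^1\mathbb E\,M(\beta;\Xi_{j+1})\,\frac{d\beta}\beta .$$
Both sides are finite, so they cancel in (12) and leave
$$(j+1)z_j-\tfrac12z_{j+1}=\kappa\qquad(j\ge0).$$
Multiply by $2^{-j}/(j+1)!$ and sum over $j$. The left side telescopes, giving $z_0=2(\sqrt e-1)\kappa$. The case $j=0$ gives $z_1=2(z_0-\kappa)$.

The largest point $U$ of $\Xi$ is uniform on $(0,1)$. Given $U$, the configuration $\Xi/U$ has the law of $\Xi_1$. By homogeneity,
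$$\gamma-z_0=\mathbb E\,C(\Xi)=\mathbb E[U^3]\;\mathbb E\,C(\Xi_1)=\tfrac14(\gamma-z_1).$$
Hence $2\rho=3\gamma=4z_0-z_1=(4\sqrt e-2)\kappa$. This gives $\kappa=\frac1{2\sqrt e}=1-\rho$, so (5) is an equality at $a=1$.

**Step 3: other values of $a$.** It remains to show that
$$H(a)=\tfrac12M(a;\sigma)+\int_0^aM(t;\sigma)\,\frac{dt}t-\rho a$$
is constant on $[1,\infty)$ and nonincreasing on $[0,1]$. For $a>1$,
$$H'(a)=\Big(\frac\gamma2+\frac{C(\sigma)}{a^3}\Big)+\Big(\gamma-\frac{C(\sigma)}{a^3}\Big)-\rho=0 .$$

Let $c=C(\{1\})$. By (10), $C(\omega)\le c\sum_i\omega_i^3$. Substituting this into (3) gives
$$c\le\frac\gamma2+\frac{5c}6\int_0^1\theta(1-\theta)\,d\theta=\frac\gamma2+\frac{5c}{36}.$$
Thus $c\le\frac{18}{31}\gamma<\frac35\gamma$.

For $0\le a\le a'\le1$, equations (4) and (10) give $M(a';\sigma)-M(a;\sigma)\le3c(a'-a)$. They also give $M(t;\sigma)\le ct^3$ for $t\le1$. Therefore
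$$H(a')-H(a)\le\big(\tfrac52c-\tfrac32\gamma\big)(a'-a)\le0 . \qquad ∎$$

By (12), total payments at top score $1$ lie between $\kappa>0.30$ and $\kappa+\frac56c<0.53$, as stated in Section 5.2.

### A.6 Proof of Theorem 3

A mixed equilibrium exists because the game is symmetric and continuous on a compact action set.

**The deviation.** Draw a sequence $\beta$ as follows. With probability $\frac12$, let $\beta=(1,0,0,\dots)$. Otherwise use uniform stick breaking:
$$\beta_j^2=U_1\cdots U_{j-1}(1-U_j),$$
where the $U_j$ are independent and uniform on $(0,1)$. In both cases $\sum_j\beta_j^2=1$.

In the second case, $\sum_j\mathbb E\,\beta_j^{2p}=\sum_j(p+1)^{-j}=1/p$ for every $p>0$. So the $\beta_j^2$ have intensity $dy/y$, and the $\beta_j$ have intensity $2\,d\beta/\beta$. Overall, the positive $\beta_j$ have intensity exactly $\nu$. For $j\ge2$ we also have $\mathbb E\,\beta_j=\frac12(\frac23)^j$.

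Let $\mathbf o$ be optimal, and let $\pi$ be an independent uniform permutation of $[n]$. By (1),
$$s'=\bigvee_{j\le n}\beta_j\,o_{\pi(j)}$$
is a feasible action. Its law does not depend on the profile being played.

**The bound.** Fix a profile and a user $x$. Let $\sigma$ be her scores, and let $a=\max_j\langle o_j,x\rangle$. Her best item in $\mathbf o$ receives weight $\beta_j$ with probability $1/n$ for each $j\le n$. Hence
$$\begin{aligned}\sum_i\mathbb E\,M(\langle s',x\rangle;\sigma_{-i})&\ge n\,\mathbb E\,M(\langle s',x\rangle;\sigma)\\&\ge\sum_{j\le n}\mathbb E\,M(\beta_ja;\sigma)\\&\ge\int M(\beta a;\sigma)\,\nu(d\beta)-\gamma a\big(\tfrac23\big)^n .\end{aligned}$$
The first line uses negative externality. The second uses (1) and monotonicity in the creator's own score. The third uses $M(t;\sigma)\le\gamma t$ and $\sum_{j>n}\mathbb E\,\beta_j=(\frac23)^n$.

Combine this with Lemma 1 and average over users:
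$$\sum_i\big(u_i(\mathbf s)-\mathbb E\,u_i(s',\mathbf s_{-i})\big)\le W(\mathbf s)-\Big(\rho-\gamma\big(\tfrac23\big)^n\Big)\mathrm{OPT}.$$
The expectation of the left side over profiles is at least $-\sum_iR_i$. Since $\gamma=\frac23\rho$, the theorem follows. ∎

### A.7 Proof of Corollary 1

Continuity, normality, negative externality, and monotonicity in the creator's own score are preserved by averaging. Fairness follows from the last two, as in Appendix A.4.

Let $\mathbf o$ be optimal for the weights $r$, and form $s'$ as in Appendix A.6. Fix $k\le K$ and a user whose $k$ best items in $\mathbf o$ have scores $a_1,\dots,a_k$.

Color the entries of her current score vector $\sigma$ independently and uniformly with $k$ colors. Apply Lemma 1 to every color class and every $a_l$. Sum these inequalities, divide by $k$, and take expectations. The class maxima sum to at most the $k$ largest scores, so
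$$\sum_iM^{(k)}(\sigma_i;\sigma_{-i})-\sum_{l\le k}\int M^{(k)}(\beta a_l;\sigma)\,\nu(d\beta)\le\sum_{l\le k}\big(\sigma_{(l)}-\rho a_l\big). \tag{13}$$

For $j\le n$ and $l\le k$, consider the event that $\pi(j)$ is her $l$-th best item and no earlier position holds one of her $k$ best. These events are disjoint and independent of $\beta$. Each has probability at least
$$\frac1n\Big(1-\frac{(j-1)(k-1)}{n-1}\Big).$$
Since $M^{(k)}(t;\sigma)\le\gamma t$ and $\sum_j(j-1)\,\mathbb E\,\beta_j=2$,
$$\sum_i\mathbb E\,M^{(k)}(\langle s',x\rangle;\sigma_{-i})\ge\sum_{l\le k}\bigg[\int M^{(k)}(\beta a_l;\sigma)\,\nu(d\beta)-\gamma a_l\Big(\big(\tfrac23\big)^n+\frac{2(K-1)}{n-1}\Big)\bigg].$$

Combine this with (13), multiply by $r_k-r_{k+1}$, and sum over $k$. The same deviation $s'$ serves every $k$. Averaging over users and over the equilibrium distribution proves the claim. ∎
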